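\documentclass{amsart}

\usepackage{amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\title[Principal frequencies, inradius and chords]{On principal frequencies, inradius and chords\\ of convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the sharp Hersch-Protter lower bound for the first Dirichlet eigenvalue of the $p-$Laplacian on a convex set. We write a Poincar\'e inequality on each chord, weighted by the slope of the distance function, and then average over the directions. The set is neither approximated nor divided into cells, and no eigenfunction or differential equation is used. The optimality of slabs and collapsing pyramids follows from a single family of test functions.
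\end{abstract}

\maketitle
\begin{center}
\begin{minipage}{8cm}
\small
\tableofcontents
\end{minipage}
\end{center}

\section{Introduction}

\subsection{Overview}
Let $1<p<+\infty$. The {\it principal frequency} of a nonempty open set $\Omega\subset\mathbb{R}^N$, relative to the Dirichlet $p-$Laplacian, is the number
\[
\lambda_p(\Omega)=\inf_{u\in C^\infty_0(\Omega)\setminus \{0\}} \frac{\displaystyle \int_\Omega |\nabla u|^p\,dx}{\displaystyle \int_\Omega |u|^p\,dx}.
\]
Its {\it inradius} $R_\Omega$ is the supremum of the radii of the balls contained in $\Omega$. A set which contains a large ball has a low principal frequency. For convex sets the converse holds too, and the best constant is known. When $p=2$, the estimate reads
\[
\lambda_2(\Omega)\ge \left(\frac{\pi}{2}\right)^2\,\frac{1}{R_\Omega^2}.
\]
It was found by Hersch \cite{He} in the plane and by Protter \cite{Pr} in every dimension. For general $p$, we are aware of the following proofs.
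\begin{itemize}
\item Brasco \cite{Br}, following Hersch, encloses a bounded convex set in a polyhedron with the same inradius, all of whose faces touch a maximal ball. The polyhedron is then cut into pyramids. Its existence is a separate geometric result, and unbounded sets are reached by exhaustion.
\vskip.2cm
\item Kajikiya \cite{Ka} composes a one-dimensional eigenfunction with the distance from the boundary, thus producing a supersolution. See \cite[Section 3]{BM} for an account of this method when $p=2$.
\vskip.2cm
\item Prinari and Zagati \cite{PZ} give two proofs. The first, after Makai \cite{Ma}, approximates $\Omega$ by polytopes and divides each of them into cells, according to the nearest facet. The second approximates $\Omega$ by $C^2$ sets and integrates in normal coordinates.
\vskip.2cm
\item Della Pietra, di Blasio and Gavitone \cite{DDG} work with the first eigenfunction of $\Omega$ and a maximum principle. Recently, Della Pietra \cite{DP} recovered the estimate as the endpoint of a monotonicity property in $p$, which rests on the log-concavity of that eigenfunction.
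\end{itemize}
The shortest of these seems to be the supersolution argument. One first obtains the one-dimensional eigenfunction, with its equation and its monotonicity. One then turns the concavity of the distance function into weak superharmonicity, transfers this property to the composition, and concludes by a comparison tool such as Picone's inequality.

\subsection{The results of this paper}
Our purpose is to show that all four of these steps can be avoided. The sharp constant will enter only through its definition
\begin{equation}
\label{pip}
\pi_p=\inf\left\{\frac{\|\varphi'\|_{L^p(0,1)}}{\|\varphi\|_{L^p(0,1)}}\, :\, \varphi\in C^1([0,1])\setminus\{0\},\ \varphi(0)=\varphi(1)=0\right\}.
\end{equation}
We reprove the whole of \cite[Theorem 1.2]{Br}. To state it, for $k\ge 2$ and $\alpha>0$ we denote by
\[
C^k_\alpha=\Big\{(z,t)\in\mathbb{R}^{k-1}\times\mathbb{R}\, :\, 0<t<\alpha\,(1-|z|_\infty)\Big\},\qquad \mbox{ where } |z|_\infty=\max_i |z_i|,
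\]
the open pyramid with base $(-1,1)^{k-1}$ and apex $(0,\dots,0,\alpha)$.

\begin{theorem}
\label{teo:main}
Let $1<p<+\infty$. Every nonempty open convex set $\Omega\subset\mathbb{R}^N$, bounded or not, satisfies
\begin{equation}
\label{main}
\lambda_p(\Omega)\ge \left(\frac{\pi_p}{2}\right)^p\,\frac{1}{R_\Omega^p}.
\end{equation}
The constant cannot be improved. More precisely:
\begin{itemize}
\item equality holds for each slab $\{x\in\mathbb{R}^N : a<\langle x,\omega\rangle<b\}$, with $a<b$ and $\omega\in\mathbb{S}^{N-1}$;
\vskip.2cm
\item if $\Omega_\alpha=C^N_\alpha$, or $\Omega_\alpha=\mathbb{R}^{N-k}\times C^k_\alpha$ with $2\le k\le N-1$, then
\[
\lim_{\alpha\to 0^+} R_{\Omega_\alpha}^p\,\lambda_p(\Omega_\alpha)=\left(\frac{\pi_p}{2}\right)^p.
\]
\end{itemize}
\end{theorem}

The idea is the following. A chord of $\Omega$ may be much longer than $R_\Omega$, so the plain Poincar\'e inequality on it is too weak. However, along any chord the distance from the boundary is a concave function with values in $[0,R_\Omega]$. If its slope is used as a weight, the length of the chord drops out and only $R_\Omega$ remains.

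\begin{remark}[Origin of the ingredients]
Averaging a one-dimensional inequality over all directions is Davies' method for Hardy's inequality, see \cite[Section 1.5]{Da}, and \cite{Ti} for $p\not=2$. There the weight depends on the distance from the endpoints of the chord. Hardy's inequality yields \eqref{main} only with $(p-1)/p$ in place of $\pi_p/2$, see \cite[Section 3]{Br}.

The properties of the distance function that we need are standard, and they underlie Kajikiya's proof as well. Reducing a monotone weight to characteristic functions is a familiar device in the theory of inequalities for monotone functions, on which see for example \cite{HM}. For $p=2$, estimate \eqref{half} below is a classical type of bound for strings with monotone density, compare Nehari \cite{Ne}.

What we have not found in the literature is the choice of the slope as a weight on chords, and the resulting derivation of \eqref{main} from the directional inequality \eqref{direction}.
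\end{remark}

\subsection{Plan of the paper}
Section \ref{sec:2} recalls some standard facts and proves the only lemma we need. Theorem \ref{teo:main} is deduced in Section \ref{sec:3}.

\section{Preliminaries}
\label{sec:2}

\subsection{Notation and standard facts}
For an open convex set $\Omega$ with $R_\Omega<+\infty$, we put
\[
d_\Omega(x)=\mathrm{dist}(x,\partial\Omega),\qquad x\in\Omega.
\]
Then
\begin{equation}
\label{distance}
0<d_\Omega\le R_\Omega,\qquad d_\Omega \mbox{ is concave},\qquad |\nabla d_\Omega|=1 \mbox{ a.e. in }\Omega.
\end{equation}
The first property is clear. The second holds because, for $x,y\in\Omega$ and $0<t<1$, the set $\Omega$ contains $(1-t)\,B_{d_\Omega(x)}(x)+t\,B_{d_\Omega(y)}(y)$, which is the ball with center $(1-t)\,x+t\,y$ and radius $(1-t)\,d_\Omega(x)+t\,d_\Omega(y)$. For the third, $d_\Omega$ is $1-$Lipschitz, hence differentiable almost everywhere, and it decreases at unit rate along the segment from any point to a nearest boundary point.

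By density, the infimum in \eqref{pip} does not change if it is taken over $C^\infty_0(0,1)$ or over $W^{1,p}_0(0,1)$. It follows that
\begin{equation}
\label{poincare}
\|\varphi\|_{L^p(a,b)}\le \frac{2\,(b-a)}{\pi_p}\,\|\varphi'\|_{L^p(a,b)},\qquad \mbox{ for } \varphi\in C^1([a,b]) \mbox{ with } \varphi(a)=0.
\end{equation}
Indeed, the even extension of $\varphi$ across $b$ belongs to $W^{1,p}_0$ of an interval of length $2\,(b-a)$, and \eqref{pip} applies to it after rescaling.

\subsection{A one-dimensional lemma}
The constant in the next estimate does not depend on the length of the interval.

\begin{lemma}
\label{lm:chord}
Let $f:[a,b]\to[0,R]$ be concave and Lipschitz. If $\varphi\in C^1([a,b])$ vanishes at $a$ and $b$, then
\[
\int_a^b |\varphi|^p\,|f'|^p\,dt\le \left(\frac{2\,R}{\pi_p}\right)^p\,\int_a^b |\varphi'|^p\,dt.
\]
\end{lemma}
\begin{proof}
Let $c$ be a maximum point of $f$. On $(a,c)$ the right derivative $f'$ is nonnegative and nonincreasing. Hence each set $I_s=\{t\in(a,c) : f'(t)>s\}$ is either empty or an interval with left endpoint $a$. Moreover,
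\[
f'=\int_0^{\infty} 1_{I_s}\,ds\quad \mbox{ on } (a,c),\qquad \mbox{ so that }\qquad \int_0^{\infty} |I_s|\,ds=f(c)-f(a)\le R.
\]
Minkowski's integral inequality, followed by \eqref{poincare} on each $I_s$, gives
\begin{equation}
\label{half}
\|\varphi\,f'\|_{L^p(a,c)}\le \int_0^{\infty} \|\varphi\|_{L^p(I_s)}\,ds\le \int_0^{\infty} \frac{2\,|I_s|}{\pi_p}\,\|\varphi'\|_{L^p(a,c)}\,ds\le \frac{2\,R}{\pi_p}\,\|\varphi'\|_{L^p(a,c)}.
\end{equation}
By reversing the variable, the same estimate holds on $(c,b)$. We conclude by adding the $p-$th powers.
\end{proof}

\section{Proof of Theorem \ref{teo:main}}
\label{sec:3}

\begin{proof}[Proof of Theorem \ref{teo:main}]
{\bf Part 1: the lower bound.}
We may assume $R_\Omega<+\infty$, since otherwise the right-hand side of \eqref{main} is zero. Fix $u\in C^\infty_0(\Omega)$ and $\omega\in\mathbb{S}^{N-1}$. If $y\in\omega^\perp$ and the line $y+\mathbb{R}\,\omega$ meets $\Omega$, then
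\[
\varphi(t)=u(y+t\,\omega)\qquad \mbox{ and }\qquad f(t)=d_\Omega(y+t\,\omega)
\]
are defined on an open interval. By \eqref{distance}, Lemma \ref{lm:chord} applies with $R=R_\Omega$ on any compact subinterval containing the support of $\varphi$. Integrating with respect to $y$, we obtain from Fubini's Theorem
\begin{equation}
\label{direction}
\int_\Omega |u|^p\,|\langle \nabla d_\Omega,\omega\rangle|^p\,dx\le \left(\frac{2\,R_\Omega}{\pi_p}\right)^p\,\int_\Omega |\langle\nabla u,\omega\rangle|^p\,dx.
\end{equation}
We now integrate with respect to $\omega$. By rotation invariance and homogeneity, there is $c_{N,p}>0$ such that
\[
\int_{\mathbb{S}^{N-1}} |\langle \xi,\omega\rangle|^p\,d\omega=c_{N,p}\,|\xi|^p,\qquad \mbox{ for every } \xi\in\mathbb{R}^N.
\]
This constant appears on both sides and cancels. Since $|\nabla d_\Omega|=1$ almost everywhere, what remains is
\[
\int_\Omega |u|^p\,dx\le \left(\frac{2\,R_\Omega}{\pi_p}\right)^p\,\int_\Omega |\nabla u|^p\,dx,
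\]
which proves \eqref{main}.
\vskip.2cm\noindent
{\bf Part 2: slabs and pyramids.}
The product $R_\Omega^p\,\lambda_p(\Omega)$ is invariant under rigid motions and dilations. Thus the only slab to consider is $S=\mathbb{R}^{N-1}\times(0,1)$, whose inradius is $1/2$. For $N=1$ we have $\lambda_p(S)=\pi_p^p$ by definition. For $N\ge 2$, take nontrivial $\eta\in C^\infty_0(\mathbb{R}^{N-1})$ and $\varphi\in C^\infty_0(0,1)$. Testing with $\eta(\varepsilon\,x')\,\varphi(x_N)$ and using the triangle inequality, we find
\[
\lambda_p(S)^\frac{1}{p}\le \frac{\|\varphi'\|_{L^p(0,1)}}{\|\varphi\|_{L^p(0,1)}}+\varepsilon\,\frac{\|\nabla\eta\|_{L^p(\mathbb{R}^{N-1})}}{\|\eta\|_{L^p(\mathbb{R}^{N-1})}},\qquad \mbox{ for every }\varepsilon>0.
\]
We let $\varepsilon$ go to $0$ and take the infimum over $\varphi$. This gives $\lambda_p(S)\le\pi_p^p$, so that \eqref{main} is an equality for $S$.

The pyramids ($k=N$) and their products ($2\le k\le N-1$) can be treated together. The dilated sets
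\[
D_\alpha=\frac{1}{\alpha}\,\Omega_\alpha=\Big\{(y,z,t)\in\mathbb{R}^{N-k}\times\mathbb{R}^{k-1}\times\mathbb{R}\, :\, 0<t<1-\alpha\,|z|_\infty\Big\}
\]
are open and convex, and they increase to $S$ as $\alpha$ decreases to $0$. Hence $R_{D_\alpha}\le 1/2$, and each function of $C^\infty_0(S)$ belongs to $C^\infty_0(D_\alpha)$ for all small $\alpha$. Therefore
\[
\limsup_{\alpha\to0^+} R_{\Omega_\alpha}^p\,\lambda_p(\Omega_\alpha)=\limsup_{\alpha\to0^+} R_{D_\alpha}^p\,\lambda_p(D_\alpha)\le \frac{\lambda_p(S)}{2^p}=\left(\frac{\pi_p}{2}\right)^p.
\]
Part 1 gives the opposite inequality for every $\alpha$, and the proof is complete.
\end{proof}

\begin{remark}[The case $p=2$]
For the Laplacian, even the integration over the sphere is unnecessary. It suffices to add the $N$ inequalities \eqref{direction} corresponding to the coordinate directions.
\end{remark}

\begin{remark}[The role of convexity]
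Our argument uses the concavity of $d_\Omega$ along every line, while the supersolution method needs only its superharmonicity. That method therefore also covers some nonconvex sets, which ours does not. Concavity, unlike superharmonicity, survives restriction to a line, and this is what makes the problem one-dimensional in the convex case.
\end{remark}

\end{document}
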